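# Convex Optimal Smoothing in Several Variables: A Sharp Smoothness Threshold for the Hat-Basis MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bay and Grammont proved that, on an interval, the Maximum A Posteriori (MAP) of a constrained Gaussian process discretized by hat functions converges to the constrained optimal smoother. We determine how far this extends to convex functions on a parallelepiped of dimension $d\ge2$. For a Matérn kernel of smoothness $\nu$, a sequence of hat bases giving convergence for all data exists if and only if $\nu+d/2<2$. In the remaining cases, and for the Gaussian kernel, there are finitely many data sets on a common design, four in the plane, such that every hat basis errs by a fixed amount on one of them. Here a hat basis is any nonnegative nodal basis reproducing affine functions, and no mesh regularity is assumed. For the Gaussian kernel and for $\nu>2$, the exact smoothers in such examples can have an inactive constraint and Hessians of condition number below any prescribed number larger than $3$. The constant $3$ is optimal on a planar rhombus with angle $60^\circ$.

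**Keywords:** constrained smoothing; convexity; Reproducing Kernel Hilbert Space; Maximum A Posteriori; Matérn kernel; lower bound

## 1. Introduction

Let $H$ be a Reproducing Kernel Hilbert Space (RKHS) of functions on $X\subset\mathbb R^d$, and let $(x_i,y_i)_{1\le i\le n}$ be data. Optimal smoothing minimizes

$$J(u)=\|u\|_H^2+\frac1{\sigma^2}\sum_{i=1}^n(u(x_i)-y_i)^2. \tag{1}$$

Kimeldorf and Wahba [11] identified the minimizer with a Gaussian posterior mean. When $u$ must belong to a closed convex set $C$, Bay and Grammont [3] identify the minimizer $\widehat u$ with a limit of posterior modes. They take $X=[0,1]$, replace the process by its piecewise linear interpolant, and require this interpolant to lie in $C$. Their proof rests on their hypothesis (H4), that interpolation maps $C$ into itself. The restriction to an interval is presented as a simplification, there and in [4].

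Bachoc, López-Lopera and Roustant [2] treat the noise-free problem in several variables, for bounds, monotonicity and componentwise convexity. Grammont, Bachoc and López-Lopera [10] obtain error bounds, again assuming that interpolation preserves the constraint. These results do not cover ordinary convexity in several variables.

For that constraint, the closest earlier result is due to Choné and Le Meur [6] (see also [12]): on many families of meshes, convex piecewise linear functions are not dense among convex functions. This led to other discretizations of convexity [1, 5, 13, 15]. It leaves open the possibility that a better choice of meshes restores the theorem of [3].

We decide this question for all Matérn kernels. The answer depends on the prior, because the MAP minimizes a discrete RKHS norm, and uniform approximation does not control that norm.

* If $\nu+d/2\ge2$, no sequence of hat bases gives convergence for all data. The error has a positive lower bound valid for all bases (Theorem 4.4), including sequences whose convex elements are dense.
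* If $\nu+d/2<2$, one nested sequence of triangulations gives convergence for all these kernels and all data (Theorem 5.2).

Thus the exponential kernel admits a convergent discretization in the plane and none in dimension three. The Matérn $3/2$, Matérn $5/2$ and Gaussian kernels admit none in any dimension $d\ge2$. As in [3], the basis is chosen independently of the responses $y_i$. In the lower bound it may depend on the kernel, on $\sigma$ and on the design.

Sections 2 and 3 set up the problem. Section 4 proves the lower bound, Section 5 gives the matching constructions, and Section 6 states the Bayesian consequences.

## 2. Framework of Convex Optimal Smoothing

Throughout, $d\ge2$ and $X$ is a compact parallelepiped with nonempty interior, for instance $[0,1]^d$. The space $E$ of continuous functions on $X$ carries the uniform norm, and $C\subset E$ is the cone of convex functions.

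The kernel $K$ of $H$ is continuous and strictly positive definite. By the reproducing property,

$$\|h\|_E\le c_K\|h\|_H,\qquad |h(x)-h(x')|\le\omega(|x-x'|)\,\|h\|_H, \tag{2}$$

where $c_K=\max_xK(x,x)^{1/2}$, and $\omega$ is nondecreasing and tends to $0$ at $0$. In particular, weakly convergent sequences in $H$ converge in $E$.

Since $J$ is continuous and strongly convex, and $0\in H\cap C$, the problem

$$\min_{u\in H\cap C}J(u) \tag{$P$}$$

has a unique solution $\widehat u$.

We use the Sobolev seminorms $|r|_{W^{2,p}(B)}=\|\nabla^2r\|_{L^p(B)}$ and, for $1<s<2$,

$$|r|_{W^{s,p}(B)}^p=\int_B\int_B\frac{|\nabla r(x)-\nabla r(x')|^p}{|x-x'|^{d+(s-1)p}}\,dx\,dx'.$$

Let $1<s\le2$ and $d/s<p<\infty$. The Bramble–Hilbert lemma (see [8] for fractional orders), the Sobolev embedding and scaling give, on every ball $B$ of radius $\varrho$,

$$\inf_{\ell\text{ affine}}\|r-\ell\|_{L^\infty(B)}\le c(d,s,p)\,\varrho^{\,s-d/p}\,|r|_{W^{s,p}(B)}. \tag{3}$$

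## 3. Discretization of Convex Optimal Smoothing

A *hat basis* $\Phi$ consists of distinct knots $t_1,\dots,t_N\in X$ and functions $\varphi_1,\dots,\varphi_N\in E$ such that

$$\varphi_j\ge0,\qquad\varphi_j(t_i)=\delta_{ij},\qquad\sum_j\varphi_j(x)=1,\qquad\sum_j\varphi_j(x)\,t_j=x.$$

Examples are the piecewise linear basis of any triangulation and the tensor-product bases of [2]. Put

$$S_x=\{t_j:\varphi_j(x)>0\},\qquad\delta_\Phi=\sup_{x\in X}\operatorname{diam}S_x.$$

An *edge* is a segment joining two distinct knots of a common $S_x$.

Let $H_\Phi$ be the span of the $\varphi_j$, which contains the affine functions. Set $C_\Phi=H_\Phi\cap C$ and $\pi_\Phi f=\sum_jf(t_j)\varphi_j$. Since $x\in\operatorname{conv}S_x$, (2) gives

$$\|\pi_\Phi h-h\|_E\le\omega(\delta_\Phi)\|h\|_H. \tag{4}$$

For $v\in H_\Phi$, write $c_v=(v(t_j))_j$ and $\Gamma_\Phi=(K(t_i,t_j))_{i,j}$. The discrete norm of [3] is

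$$\|v\|_\Phi^2=c_v^\top\Gamma_\Phi^{-1}c_v=\min\{\|h\|_H^2:\pi_\Phi h=v\}. \tag{5}$$

The minimum is attained at the kernel interpolant $\rho_\Phi v$, and $\|v\|_E\le c_K\|v\|_\Phi$. We denote by $\widehat u_\Phi$ the unique solution of

$$\min_{v\in C_\Phi}J_\Phi(v),\qquad J_\Phi(v)=\|v\|_\Phi^2+\frac1{\sigma^2}\sum_{i=1}^n(v(x_i)-y_i)^2. \tag{$P_\Phi$}$$

The design points may or may not be knots.

**Proposition 3.1.** *Every $v\in C_\Phi$ is affine on each set $\operatorname{conv}S_x$, hence on each edge.*

*Proof.* The point $x$ lies in the relative interior of $\operatorname{conv}S_x$. On that set, $v$ therefore has an affine minorant $\ell$ with $\ell(x)=v(x)$. Since $\sum_j\varphi_j(x)(v-\ell)(t_j)=0$, we have $v=\ell$ on $S_x$. Convexity then gives $v\le\ell$ on $\operatorname{conv}S_x$. ∎

The compactness argument of [3] works under a weaker condition than (H4).

**Proposition 3.2.** *Suppose that $\delta_{\Phi_l}\to0$ and that there are $h_l\to\widehat u$ in $H$ with $\pi_{\Phi_l}h_l\in C$. Then $\widehat u_{\Phi_l}\to\widehat u$ in $E$.*

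*Proof.* By (4) and (5),

$$\limsup J_{\Phi_l}(\widehat u_{\Phi_l})\le\limsup J_{\Phi_l}(\pi_{\Phi_l}h_l)\le J(\widehat u).$$

So $f_l=\rho_{\Phi_l}\widehat u_{\Phi_l}$ is bounded in $H$, and $\|f_l-\widehat u_{\Phi_l}\|_E\to0$ by (4). Any weak limit $f$ of a subsequence of $(f_l)$ is a uniform limit of convex functions. By weak lower semicontinuity it satisfies $J(f)\le J(\widehat u)$. Hence $f=\widehat u$, and the whole sequence converges. ∎

The next statement goes in the opposite direction: it turns uniform accuracy into accuracy in $H$.

**Proposition 3.3.** *Let $g\in H$ be strongly convex, meaning that $g-a|x|^2$ is convex for some $a>0$. For every $\varepsilon>0$ there is $\gamma>0$ with the following properties.*

(a) *If $\|h\|_H\le\|g\|_H+\gamma$ and $\|h-g\|_E\le\gamma$, then $\|h-g\|_H\le\varepsilon$.*

(b) *If $\Phi$ is any hat basis and $v\in C_\Phi$ satisfies $\|v\|_\Phi\le\|g\|_H+\gamma$ and $\|v-g\|_E\le\gamma$, then $\delta_\Phi\le\varepsilon$ and $\|\rho_\Phi v-g\|_H\le\varepsilon$.*

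*Proof.* A bounded sequence in $H$ that converges pointwise to $g$ converges weakly. If the upper limit of its norms is at most $\|g\|_H$, it converges strongly. This proves (a).

For (b), compare $v$ and $g$ at the ends and the midpoint of a longest edge. Proposition 3.1 gives $a\delta_\Phi^2/4\le2\gamma$. By (4),

$$\|\rho_\Phi v-g\|_E\le\gamma+\omega\big(\sqrt{8\gamma/a}\,\big)(\|g\|_H+\gamma).$$

The right side tends to $0$ with $\gamma$, so (a) applies after decreasing $\gamma$. ∎

## 4. Non-convergence result

We call positive definite matrices $A_1,\dots,A_m$ a *test family* if, for some $\kappa>3$, every positive definite matrix of condition number at most $\kappa$ is a nonnegative combination of them. We write $q_k(x)=x^\top A_kx$.

For each $\kappa'>3$ there is a test family whose members have condition number below $\kappa'$. Indeed, take $3<\kappa<\kappa'$, cover the compact set $\{I\le A\le\kappa I\}$ by finitely many small simplices of symmetric matrices, and use their vertices.

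In the plane, with coordinates $(\xi,\zeta)$, the four forms

$$9\xi^2+\zeta^2,\qquad\xi^2+9\zeta^2,\qquad5\xi^2\pm8\xi\zeta+5\zeta^2 \tag{6}$$

give a test family. To see this, normalize matrices as $\begin{pmatrix}1+a&b\\b&1-a\end{pmatrix}$. The forms (6) become the vertices of the square $|a|+|b|\le4/5$. Condition number at most $3$ corresponds to the disc $a^2+b^2\le1/4$, which lies in the interior of that square.

We will show that no fine hat basis has convex interpolants for small perturbations of all the $q_k$. The obstruction is found at an edge that is almost the longest in its neighbourhood. The first step is a bound on covariances that needs no control of angles.

**Proposition 4.1.** *If a random vector takes its values in a set of diameter $D$, its covariance matrix $\Sigma$ satisfies*

$$2\lambda_{\max}(\Sigma)+\operatorname{tr}\Sigma\le\tfrac34D^2.$$

*Proof.* Assume $D>0$. Every Euclidean set of diameter $D$ is contained in a convex body of constant width $D$, and this body has diameter $D$ [9, Chapter 7].

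Fix a unit vector $e$. Two points of the body that minimize and maximize $e\cdot z$ must differ by exactly $De$. Take their midpoint as origin and put $\xi=e\cdot z$. Every $z$ in the body satisfies $|z\pm De/2|\le D$ and $|\xi|\le D/2$. Therefore

$$|z|^2+2\xi^2\le|z|^2+D|\xi|\le\tfrac34D^2.$$

Take expectations, bound variances by second moments, and maximize over $e$. ∎

Write points as $(\xi,\zeta)\in\mathbb R\times\mathbb R^{d-1}$, fix a unit vector $f\in\mathbb R^{d-1}$, and set

$$Q_1=\xi^2-\tfrac14+\frac{|\zeta|^2}{\kappa},\qquad Q_2=\xi^2-\tfrac14+|\zeta|^2+\xi\,f\cdot\zeta.$$

Their quadratic parts have condition numbers $\kappa$ and $3$, and trace at most $d$.

**Proposition 4.2 (Obstruction at a longest edge).** *For every $\kappa>3$ there is $\varepsilon\in(0,1/10)$ such that no hat basis, on a parallelepiped containing the ball $B(0,3)$, has all three of the following properties.*

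(i) *The segment joining $(-\frac12,0)$ and $(\frac12,0)$ is an edge.*

(ii) *$\operatorname{diam}S_x\le1+\varepsilon$ whenever $|x|\le1$.*

(iii) *There are $v_1,v_2\in C_\Phi$ with $|v_i-Q_i|\le\varepsilon$ at every knot in $B(0,3)$.*

*Proof.* Put $\varepsilon=\tau^4$ with $\tau$ small, and suppose that (i)–(iii) hold. The constants in $O(\cdot)$ depend only on $\kappa$.

*Step 1: an upper bound for $v_1$.* For $x=(0,x')$ with $|x'|\le1$, let $Z=(\xi,\zeta)$ be the random knot equal to $t_j$ with probability $\varphi_j(x)$. Then $Z\in B(0,3)$, $\mathbb EZ=x$ and $v_i(x)=\mathbb Ev_i(Z)$. Let $\Sigma$ be its covariance matrix, and set

$$\alpha=\mathbb E\xi^2,\qquad V=\mathbb E|\zeta-x'|^2,\qquad G=\mathbb E[\xi\zeta].$$

Proposition 4.1 gives $\alpha\le(1+\varepsilon)^2/4\le1/3$. The inequality $\Sigma^2\le\lambda_{\max}\Sigma$ gives $\alpha^2+|G|^2\le\lambda_{\max}\alpha$. Hence $\lambda_{\max}\ge\alpha+3|G|^2$, which also holds if $\alpha=0$ because then $G=0$. Using Proposition 4.1 again,

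$$\alpha+\tfrac13V+2|G|^2\le\tfrac14+O(\tau^4).$$

Since $\mathbb EQ_1(Z)=\alpha-\frac14+(V+|x'|^2)/\kappa$, we obtain

$$v_1(0,x')\le\frac{|x'|^2}{\kappa}-\Big(\frac13-\frac1\kappa\Big)V-2|G|^2+O(\tau^4). \tag{7}$$

*Step 2: supporting planes.* Let $\ell_i$ be an affine minorant of $v_i$ with $\ell_i(0)=v_i(0)$. By (i) and Proposition 3.1, $\ell_i=v_i$ on the edge. As $Q_i$ vanishes at both ends of the edge, there is $b_i\in\mathbb R^{d-1}$ with

$$\ell_i(\xi,\zeta)=b_i\cdot\zeta+O(\tau^4)\quad\text{on }B(0,3).$$

If $b_1\ne0$, apply (7) with $x'=\tau^2b_1/|b_1|$. This gives $|b_1|=O(\tau^2)$. Consequently, at every knot in $B(0,3)$,

$$Q_1\ge-O(\tau^2),\qquad Q_2-b_2\cdot\zeta\ge-O(\tau^4). \tag{8}$$

*Step 3: moments at a nearby point.* Choose $\varsigma\in\{-1,1\}$ such that $w=b_2-\varsigma f/2$ has $|w|\ge1/2$. From now on take $x'=\tau w/|w|$.

We have $v_1(0,x')\ge\ell_1(0,x')\ge-O(\tau^3)$. For small $\tau$, (7) therefore yields

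$$\Big(\frac13-\frac1\kappa\Big)V+2|G|^2\le\frac{\tau^2}\kappa+O(\tau^3)\le\frac{\tau^2}3.$$

Also $\mathbb EQ_1(Z)\le O(\tau^2)$ by (7) and (iii). With the first inequality in (8), this gives $\mathbb E|Q_1(Z)|=O(\tau^2)$. Since $\kappa>3$, we conclude that

$$|G|\le\frac\tau{\sqrt6},\qquad\mathbb E|\zeta|^2=O(\tau^2),\qquad\mathbb E\big|\xi^2-\tfrac14\big|=O(\tau^2). \tag{9}$$

*Step 4: contradiction.* The weight $\mu=(\frac12+\varsigma\xi)^2$ is nonnegative and bounded. We have the identities

$$Q_2-b_2\cdot\zeta=(\xi^2-\tfrac14)+|\zeta|^2+(\xi-\tfrac\varsigma2)\,f\cdot\zeta-w\cdot\zeta,$$

$$\mu\,(\xi-\tfrac\varsigma2)=\varsigma(\tfrac12+\varsigma\xi)(\xi^2-\tfrac14),\qquad\mu=\tfrac12+\varsigma\xi+(\xi^2-\tfrac14).$$

Multiply the second inequality in (8) by $\mu$ and take expectations. By (9) and the first two identities,

$$w\cdot\mathbb E[\mu\zeta]\le O(\tau^2).$$

By (9) and the third identity, $\mathbb E[\mu\zeta]=x'/2+\varsigma G+O(\tau^2)$. Thus

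$$w\cdot\mathbb E[\mu\zeta]\ge|w|\,\tau\Big(\frac12-\frac1{\sqrt6}-O(\tau)\Big).$$

As $|w|\ge1/2$ and $1/\sqrt6<1/2$, these two bounds are incompatible for small $\tau$. ∎

We now locate such an edge near almost every point and sum the resulting errors.

**Theorem 4.3.** *Fix a test family, $1<s\le2$ and $d/s<p<\infty$. There are $\delta_0,c_0>0$ with the following property. If $\Phi$ is a hat basis with $N$ knots and $\delta_\Phi\le\delta_0$, and if $h_1,\dots,h_m\in W^{s,p}(X)$ all have convex interpolants $\pi_\Phi h_k$, then*

$$\max_k|h_k-q_k|_{W^{s,p}(X)}\ge c_0\,N^{-(2-s)/d}.$$

*Proof.* Take $\varepsilon$ from Proposition 4.2, and put $\eta=\varepsilon/3$ and $R=3+1/\eta$. Let $X'$ be the copy of $X$ shrunk by one half about its centre. Choose $\delta_0=\operatorname{dist}(X',\partial X)/(2R)$, and write $r_k=h_k-q_k$.

*Choice of an edge.* Let $x\in X'$ be at distance $d_x>0$ from the set of knots. Among all edges, choose one whose length $D$ and midpoint $z_*$ maximize $D-\eta|z_*-x|$.

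A longest edge within $S_x$ has length $D_0\ge d_x$, and its midpoint is within $D_0$ of $x$. The maximum is therefore at least $(1-\eta)d_x$. It follows that $D\ge d_x/2$ and $|z_*-x|\le D/\eta$. With $\varrho_x=RD$,

$$B(z_*,3D)\subset B_x:=B(x,\varrho_x)\subset X,\qquad\varrho_x\ge d_x.$$

Suppose that $|z-z_*|\le D$ and $D'=\operatorname{diam}S_z>0$. The midpoint of a longest edge within $S_z$ is at distance at most $D+D'$ from $z_*$. Maximality gives $D'-D\le\eta(D+D')$, so $D'\le(1+\varepsilon)D$.

Let $T$ be a similarity of ratio $D$ sending $(\pm\frac12,0)$ to the ends of the chosen edge. The basis pulled back by $T$ satisfies (i) and (ii) of Proposition 4.2.

*A local lower bound.* By the definition of a test family,

$$D^2\,(Q_i\circ T^{-1})=\sum_kc_{ik}q_k+\lambda_i\qquad(i=1,2),$$

with $\lambda_i$ affine and $c_{ik}\ge0$. Taking traces gives $\sum_kc_{ik}\le L:=d/\min_k\operatorname{tr}A_k$.

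If each $r_k$ were within $\varepsilon D^2/L$ of an affine function $\ell_k$ on $B_x$, the convex functions

$$v_i=D^{-2}\Big(\sum_kc_{ik}(\pi_\Phi h_k-\ell_k)+\lambda_i\Big)\circ T$$

would satisfy (iii). This is impossible. By (3),

$$\sum_k|r_k|^p_{W^{s,p}(B_x)}\ge c_1\,\varrho_x^{\,d+(2-s)p}. \tag{10}$$

Here and below, the constants are positive and independent of $\Phi$, $x$ and the $h_k$.

*Summation.* For a small constant $c_2$, the set of $x\in X'$ with $d_x\ge c_2N^{-1/d}$ has at least half the volume of $X'$. The Vitali covering lemma selects disjoint balls $B_x$, centred in this set, whose fivefold enlargements cover it. Their radii satisfy $\sum\varrho_x^d\ge c_3$ and $\varrho_x\ge c_2N^{-1/d}$.

The $p$-th power of the seminorm is superadditive over disjoint sets. Summing (10) gives

$$\sum_k|r_k|^p_{W^{s,p}(X)}\ge c_1c_3\,(c_2N^{-1/d})^{(2-s)p}.\qquad∎$$

For $s=2$ the bound does not decrease with $N$. To apply it to $(P_\Phi)$, we assume

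$$H\subset W^{2,p}(X)\ \text{ for some }p\in(d/2,\infty), \tag{A1}$$

$$\text{every quadratic form is a limit in }C^2(X)\text{ of functions in }H\cap C^2(X). \tag{A2}$$

The inclusion (A1) is continuous by the closed graph theorem. So is the inclusion $H\subset C^2(X)$ when it holds.

**Theorem 4.4.** *Assume (A1) and (A2), and fix a test family of size $m$. There are strongly convex $g_1,\dots,g_m\in H$ with the following property. Let $\sigma>0$, let $(x_i)_{i\ge1}$ be dense in $X$, and let $n$ be sufficiently large. Denote by $\widehat u^k$ and $\widehat u^k_\Phi$ the solutions for the responses $y^k=(g_k(x_i))_{i\le n}$. Then there is $c>0$ such that*

$$\max_{1\le k\le m}\|\widehat u^k_\Phi-\widehat u^k\|_E\ge c\qquad\text{for every hat basis }\Phi. \tag{11}$$

*For $d=2$ one can take $m=4$.*

*If moreover $H\subset C^2(X)$ and $\kappa'>3$, the test family and the $g_k$ can be chosen so that, for large $n$, each $\widehat u^k$ minimizes $J$ over all of $H$ and has a positive definite Hessian of condition number below $\kappa'$ throughout $X$.*

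*Proof.* Take $\delta_0,c_0$ from Theorem 4.3 with $s=2$. By (A2), choose $g_k\in H$ so close to $q_k$ in $C^2(X)$ that it is strongly convex and $|g_k-q_k|_{W^{2,p}(X)}\le c_0/3$.

Choose $\varepsilon\le\delta_0$ such that $\|h\|_H\le\varepsilon$ implies $|h|_{W^{2,p}(X)}\le c_0/3$. Let $\gamma$ be given by Proposition 3.3 for this $\varepsilon$ and all the $g_k$.

The inequality $J(\widehat u^k)\le J(g_k)$ gives

$$\|\widehat u^k\|_H\le\|g_k\|_H,\qquad\sum_{i\le n}(\widehat u^k-g_k)(x_i)^2\le\sigma^2\|g_k\|_H^2.$$

As $n\to\infty$, any weak limit point $u$ of $\widehat u^k$ satisfies $\sum_{i\ge1}(u-g_k)(x_i)^2<\infty$. Every nonempty open subset of $X$ contains infinitely many $x_i$, so $u=g_k$. By the norm bound, $\widehat u^k\to g_k$ in $H$. Fix $n$ large enough that $\|\widehat u^k-g_k\|_E\le\gamma/2$ for all $k$.

Both feasible sets are cones, so we may differentiate each objective along the ray through its minimizer. We obtain

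$$\|\widehat u^k\|_H^2=F_k(\widehat u^k),\qquad\|\widehat u^k_\Phi\|_\Phi^2=F_k(\widehat u_\Phi^k),$$

where

$$F_k(u)=\frac1{\sigma^2}\sum_{i\le n}u(x_i)\big(y_i^k-u(x_i)\big).$$

The function $F_k$ is continuous on $E$ and does not depend on $\Phi$. Hence there is $c\in(0,\gamma/2]$, independent of $\Phi$, such that $\|\widehat u^k_\Phi-\widehat u^k\|_E<c$ implies

$$\|\widehat u^k_\Phi\|_\Phi\le\|g_k\|_H+\gamma,\qquad\|\widehat u^k_\Phi-g_k\|_E\le\gamma.$$

Suppose that (11) fails for some $\Phi$, and put $h_k=\rho_\Phi\widehat u^k_\Phi$. Proposition 3.3(b) gives $\delta_\Phi\le\delta_0$ and $|h_k-q_k|_{W^{2,p}(X)}\le2c_0/3$ for all $k$. Each $\pi_\Phi h_k=\widehat u^k_\Phi$ is convex. This contradicts Theorem 4.3 and proves (11). For $d=2$ we may use the family (6).

For the last assertion, choose the $A_k$ with condition number below $\kappa'$, and the $g_k$ close enough to $q_k$ that their Hessians share this property. Since $\widehat u^k\to g_k$ in $C^2(X)$, the same holds for $\widehat u^k$ when $n$ is large. Then $\widehat u^k$ is an interior point of $H\cap C$ in $H$. It is thus a local, and therefore global, minimizer of $J$ on $H$. ∎

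## 5. Convergence result

We first show that the exponent in Theorem 4.3 is attained for $p=2$. In Proposition 5.1 and Theorem 5.2 we take $X=[0,1]^d$. The general case follows by an affine change of variables.

The construction combines three classical devices: the decomposition of a positive definite matrix along integer directions [14], the convex lifting of a barycentric subdivision (see [7]), and an oscillating corrector as in periodic homogenization.

We recall the usual criterion for convexity on a triangulation. Let a facet $F$ separate a simplex with vertices $b_0,\dots,b_d$ from a simplex whose remaining vertex is $b'$. Write $b'=\sum_j\lambda_jb_j$ with $\sum_j\lambda_j=1$, and set

$$j_F(u)=u(b')-\sum_j\lambda_ju(b_j).$$

This functional vanishes on affine functions. The interpolant of $u$ is convex if and only if $j_F(u)\ge0$ for all interior facets. We identify a triangulation with its hat basis.

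**Proposition 5.1.** *Let $\mathcal U$ be a finite set of polynomials with positive definite Hessians on $X$, and let $\mathcal T$ be a triangulation of $X$ with rational vertices. There are refinements $\mathcal T_M$ of $\mathcal T$, $M\ge1$, with $O(M^d)$ vertices, all rational, and mesh size at most $\sqrt d/M$, such that the following holds. For $u\in\mathcal U$ and large $M$, there is a smooth $h_M$ with $j_F(h_M)>0$ on every interior facet of $\mathcal T_M$ and*

$$\|h_M-u\|_E=O(M^{-2}),\qquad\|h_M-u\|_{W^{s,2}(X)}=O(M^{s-2})\quad(0\le s\le2).$$

*Proof.* *Step 1: directions.* The convex cone generated by the matrices $aa^\top$, $a\in\mathbb Z^d$, is dense in the positive semidefinite cone. It therefore contains every positive definite matrix.

Surround each matrix $\frac12\nabla^2u(x)$, $u\in\mathcal U$, $x\in X$, by a small simplex of positive definite matrices. By compactness, there is a finite set $\mathcal D\subset\mathbb Z^d\setminus\{0\}$ such that all these matrices are interior to the cone generated by $\{aa^\top:a\in\mathcal D\}$.

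Enlarge $\mathcal D$ so that it contains the coordinate vectors, and so that every facet of $\mathcal T$ lies in a hyperplane $a\cdot x=b$ with $a\in\mathcal D$ and $b\in\mathbb Z$.

An interior point of the cone has a representation with all coefficients positive. The $aa^\top$ span the symmetric matrices, so such coefficients can be chosen locally as affine functions of the matrix. A partition of unity gives, for each $u\in\mathcal U$, smooth functions $c_a>0$ on $X$ with

$$\tfrac12\nabla^2u(x)=\sum_{a\in\mathcal D}c_a(x)\,aa^\top. \tag{12}$$

*Step 2: a periodic triangulation.* The hyperplanes $a\cdot z\in\mathbb Z$, $a\in\mathcal D$, cut $\mathbb R^d$ into rational polytopes, which we call cells. Let $\mathcal P$ be their barycentric subdivision, the barycentre of a face being the mean of its vertices. It is $\mathbb Z^d$-periodic. The restriction $\mathcal T_M$ of $M^{-1}\mathcal P$ to $X$ has the stated geometric properties.

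Let $\psi$ be the piecewise linear interpolant of $t\mapsto t^2$ at the integers, and put $\psi_a(z)=\psi(a\cdot z)$. This function is convex, and affine on every cell. Thus $j_F(\psi_a)\ge0$ for every facet $F$ of $\mathcal P$, with strict inequality if $F$ lies in a hyperplane $a\cdot z\in\mathbb Z$.

For the other facets, define a periodic function $\chi$ on the vertices of $\mathcal P$ by giving it the value $-\theta^{d-k}$ at the barycentre of each $k$-dimensional face.

Two adjacent simplices in one cell correspond to flags of faces $F_0\subset\dots\subset F_d$ that differ at a single index $k<d$. Let $b_j$ be the barycentre of $F_j$, and $b'$ that of the other $k$-face. Then $b'=\sum_{j\le k+1}\lambda_jb_j$. Moreover $\lambda_{k+1}>0$, because $b'$ and $b_{k+1}$ lie strictly on the same side of $F_k$ within the affine hull of $F_{k+1}$. Hence, for small $\theta>0$,

$$j_F(\chi)=\lambda_{k+1}\theta^{d-k-1}+O(\theta^{d-k})>0.$$

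There are finitely many facets up to integer translations, and these translations change $\psi_a$ only by affine functions. We can therefore fix $\theta$, and then $\eta,\gamma>0$, such that

$$W_x:=\sum_ac_a(x)\psi_a+\eta\chi\quad\text{satisfies}\quad j_F(W_x)\ge\gamma \tag{13}$$

for all $x\in X$ and all facets $F$ of $\mathcal P$.

*Step 3: the corrector.* Choose smooth periodic functions $\beta_a$ and $\beta_0$ that agree at the vertices of $\mathcal P$ with the periodic functions $\psi_a(z)-(a\cdot z)^2$ and $\chi$. Define

$$h_M(x)=u(x)+M^{-2}\Big(\sum_ac_a(x)\beta_a(Mx)+\eta\beta_0(Mx)\Big).$$

Let $F$ be an interior facet of $M\mathcal T_M$, and let $Mx_0$ be one of its vertices. At the $d+2$ vertices $z$ involved in $j_F$, Taylor's formula and (12) give

$$M^2h_M(z/M)=\ell(z)+W_{x_0}(z)+O(1/M).$$

Here $\ell$ is affine and the remainder is uniform in $F$. By (13), all the facet inequalities for $h_M$ are strict when $M$ is large.

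Finally, $h_M-u$ is $O(M^{-2})$ in $E$ and $O(1)$ in $W^{2,2}(X)$. Interpolation between $L^2$ and $W^{2,2}$ gives the last estimate. ∎

**Theorem 5.2.** *There is a nested sequence of triangulations $\Phi_l$ of $X$, with $\delta_{\Phi_l}\to0$, such that:*

(a) *each $C_{\Phi_l}$ has nonempty interior in $H_{\Phi_l}$, and $\bigcup_lC_{\Phi_l}$ is dense in $C$;*

(b) *whenever $H=W^{s,2}(X)$ with equivalent norms and $d/2<s<2$, we have $\widehat u_{\Phi_l}\to\widehat u$ in $E$ for every $\sigma>0$ and every finite data set.*

*Proof.* Enumerate as $u_1,u_2,\dots$ the polynomials with rational coefficients and positive definite Hessian on $X$. They are dense in $C$ for the uniform norm, and in $C\cap W^{s,2}(X)$ for the Sobolev norm when $s\le2$.

Indeed, extend a given function to $\mathbb R^d$ and dilate it slightly about the centre of $X$, so that it is convex on a neighbourhood of $X$. Then mollify it, add a small multiple of $|x|^2$, and approximate the result by a rational polynomial in $C^2(X)$.

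Start from any rational triangulation $\Phi_0$. For $l\ge1$, apply Proposition 5.1 to $\Phi_{l-1}$ and $\{u_1,\dots,u_l\}$. For a sufficiently large $M\ge l$, we obtain $\Phi_l$ and smooth functions $h_{l,j}$, $j\le l$, that satisfy all facet inequalities strictly and obey

$$\|h_{l,j}-u_j\|_E\le1/l,\qquad\|h_{l,j}-u_j\|_{W^{2-1/i,2}(X)}\le1/l\qquad(i,j\le l).$$

The strict inequalities give the nonempty interior. Also $\pi_{\Phi_l}h_{l,j}\to u_j$ in $E$ for every $j$, which proves (a).

In the setting of (b), $h_{l,j}\to u_j$ in $H$ for every $j$. By density, the distance in $H$ from $\widehat u$ to $\{h:\pi_{\Phi_l}h\in C\}$ tends to zero. Proposition 3.2 completes the proof. ∎

By (a) and Theorem 4.4, density of the discrete convex functions does not imply convergence of the MAP.

The two sections also measure exactly how far (H4) must fail below the threshold. By (5), the distance in $H_\Phi$ from $\pi_\Phi g$ to $C_\Phi$ is

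$$e_\Phi(g)=\inf\{\|h-g\|_H:\pi_\Phi h\in C\}.$$

Under (H4) it would vanish for convex $g\in H$. If $H=W^{s,2}(X)$ with $d/2<s<2$, Theorem 4.3 and Proposition 5.1 give

$$\inf_\Phi\,\max_ke_\Phi(q_k)\asymp N^{-(2-s)/d}\qquad(N\to\infty), \tag{14}$$

where the infimum is over hat bases with at most $N$ knots and $\delta_\Phi\le\delta_0$.

It remains to show that the number $3$ in Theorem 4.4 cannot be lowered in general. The computation below is the familiar non-obtuse angle condition in an anisotropic metric. The same relation between angles and condition numbers occurs for discrete maximum principles [17].

**Proposition 5.3.** *Let $X$ be a planar rhombus with unit sides and angle $60^\circ$, and let $\Phi_l$ be its triangulation by equilateral triangles of side $2^{-l}$. If $\widehat u\in C^2(X)$ and $\lambda_{\max}(\nabla^2\widehat u)\le3\lambda_{\min}(\nabla^2\widehat u)$ on $X$, then $\widehat u_{\Phi_l}\to\widehat u$ in $E$.*

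*Proof.* Put $\delta=2^{-l}$. Each interior edge is the short diagonal of a rhombus with vertices $x$, $x+\delta w$, $x+\delta w'$ and $x+\delta(w+w')$, where $|w|=|w'|=1$ and $w\cdot w'=-1/2$. Its facet functional is

$$j_F(\widehat u)=-\int_0^\delta\!\!\int_0^\delta w^\top\nabla^2\widehat u(x+aw+bw')\,w'\,da\,db.$$

For a symmetric matrix $A$,

$$-4w^\top Aw'=(w-w')^\top A(w-w')-(w+w')^\top A(w+w')\ge3\lambda_{\min}(A)-\lambda_{\max}(A).$$

Hence $\pi_{\Phi_l}\widehat u$ is convex, and Proposition 3.2 applies with $h_l=\widehat u$. ∎

## 6. Stochastic Correspondence in Several Variables

Let $U$ be a centred Gaussian process with covariance $K$, and put $U_\Phi=\sum_jU(t_j)\varphi_j$. Suppose that the values $U_\Phi(x_i)$ are observed with independent $\mathcal N(0,\sigma^2)$ errors. By Bayes' formula, the posterior density on $H_\Phi$ is proportional to $\exp(-J_\Phi/2)$, and $\widehat u_\Phi$ maximizes it over $C_\Phi$. When $C_\Phi$ has nonempty interior, $\widehat u_\Phi$ is the MAP of the posterior conditioned on convexity, as in [3, Theorem 5.2].

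**Theorem 6.1.** *Let $d\ge2$ and $\sigma>0$, and let $K$ be a Matérn kernel of smoothness $\nu>0$. There is a sequence of hat bases along which $\widehat u_\Phi\to\widehat u$ in $E$ for every finite data set if and only if*

$$\nu+\frac d2<2.$$

*For the Gaussian kernel there is no such sequence. In all the negative cases, (A1) and (A2) hold.*

*Proof.* The Matérn RKHS on $X$ is $W^{s,2}(X)$, with $s=\nu+d/2$ and an equivalent norm [16, Chapter 10]. If $s<2$, Theorem 5.2 applies.

Let $s\ge2$. The space contains the polynomials, so (A2) holds. For $d\le3$, (A1) holds with $p=2$. For $d\ge4$, choose $p>d/2$ so close to $d/2$ that $2-d/p<\nu$. The Sobolev embedding then gives (A1).

For the Gaussian kernel $\exp(-|x-x'|^2/(2\theta^2))$, we have $H\subset C^2(X)$. Expanding $\exp(x\cdot x'/\theta^2)$ shows that $H$ contains every polynomial multiplied by $\exp(-|x|^2/(2\theta^2))$. These functions are dense in $C^2(X)$, so both assumptions hold.

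In these cases, Theorem 4.4 shows that along any sequence of bases, one of the $m$ data sets has error at least $c$ infinitely often. ∎

For the Gaussian kernel and for $\nu>2$, we have $H\subset C^2(X)$, so the last part of Theorem 4.4 applies. The function missed by the discrete MAP is then the Kimeldorf–Wahba posterior mean itself, and that mean is strongly convex.

The failure also has positive probability, uniformly in the basis.

**Proposition 6.2.** *In the setting of Theorem 4.4, let the response vector $Y$ have an everywhere positive density on $\mathbb R^n$. Then*

$$\inf_\Phi\ \mathbb P\big(\|\widehat u_\Phi(Y)-\widehat u(Y)\|_E\ge c/2\big)>0,$$

*where the infimum is over all deterministic hat bases.*

*Proof.* Let $w=\widehat u(y)-\widehat u(y')$ and $\mathbf w=(w(x_i))_i$. Adding the two variational inequalities gives

$$\sigma^2\|w\|_H^2\le(y-y')\cdot\mathbf w-|\mathbf w|^2\le\tfrac14|y-y'|^2.$$

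The same computation holds in $H_\Phi$. Thus $y\mapsto\|\widehat u_\Phi(y)-\widehat u(y)\|_E$ is Lipschitz with constant $c_K/\sigma$.

By (11), this function is at least $c/2$ on one of the $m$ balls $B(y^k,c\sigma/(2c_K))$. These balls do not depend on $\Phi$, and each has positive probability. ∎

## 7. Conclusion

For convex functions of several variables and Matérn priors, the correspondence of [3] can be recovered with hat bases in exactly two cases: $d=2$ with $\nu<1$, and $d=3$ with $\nu<1/2$. To make the interpolants of a whole test family convex, one must add oscillations whose amplitude is of the order of their squared wavelength. Their cost can tend to zero in a Sobolev norm of order below two, and it cannot in a norm of order two.

Two questions are not settled here. Formula (14) gives the optimal defect in (H4), but not the optimal rate of uniform convergence of the MAP. Also, the condition number $3$ is shown to be critical only on the planar rhombus, and the critical value may be smaller for $d\ge3$.
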